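\documentclass[leqno,a4paper,10pt]{article}

\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\setlist[enumerate,1]{label=(\alph*), ref=(\alph*)}

\swapnumbers
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Haus}[1]{\mathscr{H}^{#1}}
\newcommand{\Leb}[1]{\mathscr{L}^{#1}}
\newcommand{\cnt}[1]{\mathscr{C}^{#1}}
\newcommand{\Wloc}[1]{W^{#1}_{\mathrm{loc}}}
\newcommand{\ball}[2]{\mathbf{U}^{\phi}(#1,#2)}
\newcommand{\dK}{\boldsymbol{\delta}^{\phi}_{K}}
\newcommand{\xK}{\boldsymbol{\xi}^{\phi}_{K}}
\newcommand{\tK}{\boldsymbol{\tau}^{\phi}_{K}}
\newcommand{\SK}{\Sigma^{\phi}(K)}
\newcommand{\Der}{\mathrm{D}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{I}}
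\newcommand{\without}{\sim}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Clos}{Clos}

\title{Sobolev regularity of the distance function\\ and the dimension of the medial axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K$ be a nonempty closed subset of $\R^n$, equipped with a uniformly convex $\cnt{2}$ norm, and let $\Sigma$ be the set of points with more than one nearest point in $K$. If $\Sigma \neq \varnothing$, we prove that the distance function from $K$ is of class $\Wloc{2,p}$ outside $K$ if and only if $p < n - \dim\Sigma$, where $\dim$ is the \emph{topological} dimension. The same condition decides whether the nearest point projection is of class $\Wloc{1,p}$. In particular, for an integer $1 \le k \le n$, a distance function of class $\Wloc{2,k}$ outside $K$ is there of class $\Wloc{2,p}$ for all $p<k+1$, and it satisfies a weak $L^{k+1}$ estimate whose constant does not depend on $K$.

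If $k \ge n/2$, the same gain of integrability holds for every locally Lipschitz function solving the Eikonal equation almost everywhere. For the Euclidean norm we show that this extension fails for each integer $1 \le k < n/2$.
\end{abstract}

\section{Introduction}

Our notation is explained in section~\ref{sec:notation}. Throughout, $n \ge 2$ and $\phi$ is a uniformly convex norm on $\R^n$, of class $\cnt{2}$ away from the origin, with dual norm $\phi^\ast$.

With a nonempty closed set $K \subseteq \R^n$ we associate the \emph{distance function}, the \emph{nearest point projection}, and the \emph{medial axis}:
\begin{gather*}
\dK(x) = \inf\{\phi(x-a) : a \in K\} \,, \qquad
\xK(x) = K \cap \{a : \phi(x-a) = \dK(x)\} \,, \\
\SK = \{x : \text{$\xK(x)$ is not a singleton}\} \,.
\end{gather*}
The medial axis consists of the points outside $K$ at which $\dK$ has no derivative. We ask how much regularity $\dK$ retains \emph{across} this set. Where the set is absent, the answer is classical; see \cite{Lions} and \cite[Theorem~1.1]{KS}.

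\begin{Theorem}\label{thm:classical}
The gradient of $\dK$ is locally Lipschitz on each open subset of $\R^n \without (K \cup \SK)$.
\end{Theorem}

\noindent There may be no such nonempty open subset, because $\SK$ can be dense~\cite{Santilli}. To deal with this, Kolasi\'nski and Santilli replaced the distance from $\SK$ by a distance measured along shortest segments. For $x \notin K$ let
\[
\tK(x) = \sup\bigl\{\phi(y-x) : \dK(y) = \dK(x) + \phi(y-x)\bigr\} \,.
\]
This is the length by which a shortest segment from $K$ to $x$ can be prolonged while staying shortest. It vanishes exactly on the cut locus, which has measure zero.

\begin{Theorem}[{\cite[Theorem~1.4]{KS}}]\label{thm:KS}
If $\varepsilon>0$ and $0<s<t<\infty$, then $\grad\dK$ is Lipschitz on the set $\{x : s \le \dK(x) \le t ,\ \tK(x) \ge \varepsilon\,\dK(x)\}$.
\end{Theorem}

\noindent Two questions remain. How much volume do these sets leave out? When do the Lipschitz pieces fit together into a weakly differentiable map? If $K$ consists of two points, the gradient jumps. If $K$ is a round $k$-sphere in Euclidean space, the Hessian is locally $p$-integrable outside $K$ exactly for $p<k+1$. We prove that, as far as integrability is concerned, every nonconvex closed set behaves like one of these models, and that the topological dimension of its medial axis tells which one.

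\subsection{The main results}

For $x \notin K$ define the set of \emph{limiting gradients}
\[
P(x) = \{\grad\phi(x-a) : a \in \xK(x)\} \subseteq \{q : \phi^\ast(q)=1\} \,.
\]

\begin{Theorem}\label{thm:main}
There is $\Gamma<\infty$, depending only on $n$ and $\phi$, with the following property. If $K \subseteq \R^n$ is nonempty and closed, $U \subseteq \R^n \without K$ is open, and $k \in \{1,\ldots,n\}$, then the following statements are equivalent.
\begin{enumerate}
\item\label{m:top} The topological dimension of $\SK \cap U$ is at most $n-k-1$.
\item\label{m:haus} $\Haus{n-k}(\SK \cap U)=0$.
\item\label{m:sphere} For each $x \in \SK \cap U$ there is a $(k+1)$-dimensional affine subspace $E$ which meets $\{q : \phi^\ast(q)<1\}$ and satisfies $E \cap \{q : \phi^\ast(q)=1\} \subseteq P(x)$.
\item\label{m:sob} $\dK \in \Wloc{2,k}(U)$.
\item\label{m:est} $\dK \in \Wloc{2,p}(U)$ for all $1 \le p<k+1$ and, whenever $\ball{z}{4r} \subseteq U$ and $t>0$,
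\[
\Leb{n}\bigl(\ball{z}{r} \cap \{x : \tK(x)<t \ \text{ or } \ \|\Der^2\dK(x)\|>1/t\}\bigr) \le \Gamma\, t^{k+1} r^{n-k-1} \,.
\]
\end{enumerate}
\end{Theorem}

\noindent For the Euclidean norm, \ref{m:sphere} says that a point of $U$ with two nearest points has a whole round $k$-sphere of nearest points. The estimate in~\ref{m:est} bounds the volume left out in Theorem~\ref{thm:KS}. The case $k=n$ is the situation of Theorem~\ref{thm:classical}. Nothing is assumed about the closure of $\SK$, which can have positive measure; see~\ref{rem:closure}.

\begin{Corollary}\label{cor:exponent}
If $K \subseteq \R^n$ is closed, $\SK \ne \varnothing$, and $1 \le p<\infty$, then
\[
\dK \in \Wloc{2,p}(\R^n \without K)
\quad\Longleftrightarrow\quad
\xK \in \Wloc{1,p}(\R^n,\R^n)
\quad\Longleftrightarrow\quad
p<n-\dim\SK \,.
\]
\end{Corollary}

\noindent Thus the critical exponent is always an integer. Semiconcavity alone gives nothing of this kind. A concave $\cnt{1}$ function can have a singular Hessian, and the functions $-|x_1|^{1+\alpha}$, $0<\alpha<1$, realise every critical exponent in $(1,\infty)$.

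Some parts of Theorem~\ref{thm:main} are close to known results. The Hausdorff dimension of $\SK$ can be computed from the sets $P(x)$ by combining the upper bounds of \cite{Zajicek,AAC} with the propagation theorem of Albano and Cannarsa~\cite{AC}; our Lemma~\ref{lem:propagation} is a topological version of the latter. That \ref{m:sob} implies \ref{m:haus} also follows from the fine properties of Sobolev functions. For $k=1$ the converse can be deduced from the SBV theorem of Bianchini, De Lellis, and Robyr~\cite{BDR}; see also~\cite{MMU}. For the cut locus of a point in a smooth Riemannian manifold, Itoh and Tanaka~\cite{IT} used the order of conjugate points to prove that the Hausdorff dimension is an integer, and this is the closest precedent for our method. Condition~\ref{m:sphere} recalls the spherical two-piece property of Banchoff~\cite{Banchoff}. The main new assertion is that either of \ref{m:top} and \ref{m:sob} implies \ref{m:est}.

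The proof passes through an intermediate condition. Along almost every shortest segment the volume element is a polynomial, and we show that each of \ref{m:top} and \ref{m:sob} forces it to vanish to order at least $k$ at the cut point. The gain of integrability comes from the fact that this order is an integer. The principal difficulty is that a set of segments of positive measure may end outside $\SK$, where \ref{m:top} gives no direct information. We treat these segments in~\ref{lem:focal} by a degree argument, which needs twice differentiability of $\dK$ at only one point.

\medskip

Our second result concerns arbitrary almost everywhere solutions of the Eikonal equation, for which no semiconcavity is available.

\begin{Theorem}\label{thm:weak}
Suppose $k$ is an integer, $n/2 \le k \le n$, $U \subseteq \R^n$ is open, $u : U \to \R$ is locally Lipschitz, $\phi^\ast(\grad u)=1$ almost everywhere, and the distribution $\Div(\grad\phi^\ast \circ \grad u)$ belongs to $L^k_{\mathrm{loc}}(U)$. (The last condition holds if $u \in \Wloc{2,k}(U)$.) Then the following statements hold.
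\begin{enumerate}
\item\label{w:est} $u \in \Wloc{2,p}(U)$ for all $1 \le p<k+1$ and, whenever $\ball{z}{4r} \subseteq U$ and $t>0$,
\[
\Leb{n}\bigl(\ball{z}{r} \cap \{x : \|\Der^2u(x)\|>1/t\}\bigr) \le \Gamma(n,\phi)\, t^{k+1} r^{n-k-1} \,.
\]
\item\label{w:struct} Each point where $u$ is not differentiable has a neighbourhood $W$ on which $u-\dK$ or $u+\dK$ is constant, for some closed set $K$ disjoint from $W$. The set of these points is countably $(n-k-1)$-rectifiable, and it is empty if $k=n$.
\end{enumerate}
\end{Theorem}

\noindent In the Euclidean plane more precise results are due to Ignat~\cite{Ignat} and De Lellis and Ignat~\cite{DI}. They build on the planar kinetic formulation of Jabin, Otto, and Perthame~\cite{JOP}. In higher dimensions Caffarelli and Crandall~\cite{CC} studied solutions which are differentiable outside a closed set of length zero. The restriction $k \ge n/2$ cannot be relaxed.

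\begin{Theorem}\label{thm:example}
For each integer $1 \le k<n/2$ there is a Lipschitz function $u \in \Wloc{2,k}(\R^n)$ with $|\grad u|=1$ almost everywhere which belongs to $\Wloc{2,p}(\R^n)$ for no $p>k$.
\end{Theorem}

\noindent We do not know whether solutions of class $\Wloc{2,p}$ gain integrability when $n \ge 3$ and $p$ is slightly smaller than $\lceil n/2 \rceil$.

\subsection{Applications}

The next two statements are proved at the end of section~\ref{sec:focal}.

\paragraph{Hamilton--Jacobi equations.} The freedom to choose the norm lets us treat evolution equations.

\begin{Corollary}\label{cor:HJ}
Suppose $H : \R^{n-1} \to \R$ is of class $\cnt{2}$ with positive definite Hessian, and $u$ is a locally Lipschitz viscosity solution of $\partial_t u + H(\grad_x u)=0$ in an open set $U \subseteq \R \times \R^{n-1}$. If the set $\Sigma$ of non-differentiability points of $u$ is nonempty and $1 \le p<\infty$, then $u \in \Wloc{2,p}(U)$ if and only if $p<n-\dim\Sigma$.
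\end{Corollary}

\paragraph{Limits of closed sets.} The medial axis is unstable under perturbations of $K$, but its dimension cannot increase in a limit.

\begin{Corollary}\label{cor:lsc}
If $K_i$ and $K$ are nonempty and closed and $\boldsymbol{\delta}^\phi_{K_i} \to \dK$ locally uniformly, then $\dim\SK \le \liminf_{i\to\infty}\dim\Sigma^\phi(K_i)$.
\end{Corollary}

\section{Preliminaries}

\subsection{Notation}\label{sec:notation}

We write $x \bullet y$ and $|x|$ for the Euclidean inner product and norm, $A \without B$ for the difference of sets, and $\ball{z}{r} = \{x : \phi(x-z)<r\}$. The symbols $\Leb{n}$ and $\Haus{m}$ denote Lebesgue and Hausdorff measure, $\conv$ and $\aff$ the convex and affine hull, and $\id$ the identity. The letter $\Gamma$ stands for constants depending only on $n$ and $\phi$.

By $\dim$ we mean topological dimension, with $\dim\varnothing=-1$. For subsets of $\R^n$ it is monotone and local. By Szpilrajn's theorem, $\Haus{m}(A)=0$ implies $\dim A \le m-1$ for integers $m \ge 0$; see \cite[Chapter~VII]{HW}.

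Uniform convexity of $\phi$ means that $\phi-\gamma|\cdot|$ is convex for some $\gamma>0$. The norm $\phi^\ast$ is then uniformly convex and $\cnt{2}$ as well, and $\grad\phi$ and $\grad\phi^\ast$ are mutually inverse maps between the unit spheres $S$ of $\phi$ and $S^\ast$ of $\phi^\ast$; see \cite[2.9]{KS}. Taylor's formula and homogeneity give
\begin{equation}\label{eq:taylor}
\phi(x+h) \le \phi(x) + \grad\phi(x) \bullet h + \Gamma |h|^2/\phi(x) \quad \text{for $x \ne 0$ and $h \in \R^n$} \,.
\end{equation}

When $K$ is fixed we abbreviate $\dK$, $\xK$, $\tK$, $\SK$ to $\delta$, $\xi$, $\tau$, $\Sigma$. For $x \notin K$ we set
\[
\nu(x) = (x-\xi(x))/\delta(x) \,, \qquad d(x) = \dim\aff P(x) \,.
\]
Thus $x \in \Sigma$ if and only if $d(x) \ge 1$. Finally, $\Sigma_2$ is the set of points outside $K$ at which $\delta$ has no second order Taylor expansion.

\subsection{Basic concepts}

\begin{Definition}
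Let $\Omega$ be an open $\phi$-ball. A \emph{solution in $\Omega$} is a locally Lipschitz function $u : \Omega \to \R$ with $\phi^\ast(\grad u)=1$ almost everywhere. It satisfies $|u(x)-u(y)| \le \phi(x-y)$ and extends continuously to $\Clos\Omega$. We set $\eta = \grad\phi^\ast \circ \grad u$ and
\[
\ell^\pm(x) = \sup\bigl\{\phi(y-x) : y \in \Omega ,\ u(y)-u(x) = \pm\phi(y-x)\bigr\} \,, \qquad \ell = \min\{\ell^+,\ell^-\} \,.
\]
The sets $\{\ell^\pm>t\}$ are $\sigma$-compact, so these are Borel functions.
\end{Definition}

\begin{Remark}\label{rem:local}
Let $u$ be a solution in $\Omega = \ball{z}{4r}$ and let $B = \ball{z}{r}$. By compactness the sets $B \cap \{\ell^\pm \ge 2r\}$ are closed in $B$. The closed set $K = (\Clos\Omega) \cap \{u \le u(z)-r\}$ does not meet $B$, and
\[
\dK(x) = u(x)-u(z)+r \quad \text{whenever $x \in B$ and $\ell^-(x) \ge 2r$} \,.
\]
Indeed, the right hand side is a number $s \in (0,2r)$. The Lipschitz bound gives $\dK(x) \ge s$, and a segment of length $s$ along which $u$ decreases with unit speed joins $x$ to $K$.
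\end{Remark}

\subsection{Auxiliary results}

We first collect the known facts about distance functions that we need.

\begin{Lemma}\label{lem:facts}
Suppose $K \subseteq \R^n$ is nonempty and closed.
\begin{enumerate}
\item\label{f:first} Outside $K$, the compact valued maps $\xi$, $\nu$, $P$ are upper semicontinuous, $\delta$ is locally semiconcave, and the one-sided derivative of $\delta$ at $x$ in direction $v$ is $\min\{q \bullet v : q \in P(x)\}$. Outside $K \cup \Sigma$ we have $\grad\delta = \grad\phi \circ \nu$. No interior point of a segment from $x$ to a point of $\xi(x)$ lies in $\Sigma$.
\item\label{f:rect} For $1 \le m \le n$ the set $\{x : d(x) \ge m\}$ is countably $(n-m)$-rectifiable.
\item\label{f:second} $\Leb{n}(\Sigma_2)=0$. If $x \notin K \cup \Sigma_2$, then $\tau(x)>0$ and there is a linear map $L = \Der\nu(x)$ such that
\[
v = \nu(x)+L(y-x)+o(|y-x|) \quad \text{as $y \to x$, uniformly for $v \in \nu(y)$} \,.
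\]
Moreover $L\nu(x)=0$, and the hyperplane $\ker\Der\delta(x)$ has a basis of eigenvectors of $L$ whose eigenvalues are real and not smaller than $-1/\tau(x)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For \ref{f:first} see \cite[2.17, 2.41]{KS}, and for \ref{f:second} see \cite[1.2, 2.41, 4.3, 4.12]{KS}. By \ref{f:first} the superdifferential of $\delta$ at $x$ is $\conv P(x)$, so \ref{f:rect} is the theorem on singular sets of convex functions from \cite{Zajicek,AAC}.
\end{proof}

The next two lemmas are standard in the theory of transport rays~\cite{CFM} and of Steiner formulas~\cite{HLW,HS}. We prove them in the form we need. The first is a scale invariant version of Theorem~\ref{thm:KS}.

\begin{Lemma}\label{lem:rays}
Suppose $u$ is a solution in $\Omega$ and $\ell(x)>0$.
\begin{enumerate}
\item\label{r:ray} The function $u$ is differentiable at $x$. If $-\ell^-(x)<s<\ell^+(x)$ and $y = x+s\eta(x)$, then $u(y) = u(x)+s$, $\eta(y)=\eta(x)$, and $\ell^\pm(y) = \ell^\pm(x) \mp s$.
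\item\label{r:lip} If $\ell(y)>0$ and $\Omega$ contains the closed $\phi$-ball with centre $y$ and radius $\phi(x-y)$, then
\[
|\grad u(x)-\grad u(y)| \le \Gamma |x-y| \bigl(\ell(x)^{-1}+\ell(y)^{-1}\bigr) \,.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $a,b \in \Omega \without \{x\}$ satisfy $u(x)-u(a) = \phi(x-a)$ and $u(b)-u(x) = \phi(b-x)$. Then $\phi(b-a) \ge \phi(b-x)+\phi(x-a)$. By strict convexity $b-x$ and $x-a$ are positive multiples of one vector $v \in S$, which therefore does not depend on $a$ and $b$. The function $u$ grows with unit speed from $a$ to $b$. For $0<t<\ell(x)$, comparison with the values of $u$ at $x \pm tv$ gives
\[
t-\phi(tv-h) \le u(x+h)-u(x) \le \phi(tv+h)-t \quad \text{if $x+h \in \Omega$} \,.
\]
By \eqref{eq:taylor} we get $\grad u(x) = \grad\phi(v)$, so $\eta(x)=v$. The same argument applies at all interior points of the segment, and \ref{r:ray} follows.

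We also see that $R_x(w) = u(w)-u(x)-\grad u(x) \bullet (w-x)$ satisfies $|R_x(w)| \le \Gamma|w-x|^2/\ell(x)$ for $w \in \Omega$. To obtain \ref{r:lip}, use the identity
\[
(\grad u(x)-\grad u(y)) \bullet h = R_y(y+h)-R_x(y+h)+R_x(y)
\]
for all $h$ with $\phi(h) = \phi(x-y)$.
\end{proof}

The open segment in \ref{lem:rays}\ref{r:ray} is called the \emph{ray} through $x$. The rays partition $\{\ell>0\}$. The points $x \pm \ell^\pm(x)\eta(x)$ are the \emph{upper} and the \emph{lower end} of the ray. An end is \emph{interior} if it lies in $\Omega$.

\begin{Lemma}\label{lem:decomposition}
Suppose $u$ is a solution in $\Omega$ and $\Leb{n}(N)=0$. Then there is a Borel set $A \subseteq \{\ell>0\}$ with the following properties.
\begin{enumerate}
\item $A$ meets each ray exactly once, and $\Haus{n-1}(A \cap N)=0$.
\item $A$ is the disjoint union of countably many Borel sets $A_i$. Each $A_i$ lies in a hyperplane $H_i$, and $\eta|A_i$ is Lipschitz and transversal to $H_i$.
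\item For $\Haus{n-1}$ almost all $y \in A$ there is a polynomial $J_y \ne 0$ of degree at most $n-1$, depending measurably on $y$, such that for all Borel functions $f \ge 0$
\begin{equation}\label{eq:decomposition}
\int_{\{\ell>0\}} f \ud\Leb{n} = \int_A \int_{-\ell^-(y)}^{\ell^+(y)} f(y+s\eta(y))\,|J_y(s)| \ud s \ud\Haus{n-1}y \,.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
By Fubini's theorem there is a countable dense family of hyperplanes, each meeting $N$ in an $\Haus{n-1}$ null set. Every ray crosses one of them transversally. By \ref{lem:rays}\ref{r:lip}, the transversal crossing points in each hyperplane form a countable union of Borel sets on which $\eta$ is Lipschitz. Enumerate all these sets as $A_i' \subseteq H_i$.

Extend $\eta|A_i'$ to a Lipschitz map $\eta_i$ on $H_i$ and put $\Psi_i(y,s) = y+s\eta_i(y)$. This map is injective on $\{(y,s) : y \in A_i' ,\ -\ell^-(y)<s<\ell^+(y)\}$, so the image $R_i$ of that set is Borel. Define $A_i = A_i' \without \bigcup_{h<i}R_h$ and $J_y(s) = \det\Der\Psi_i(y,s)$ for $y \in A_i$. One column of this determinant is independent of $s$, and the other $n-1$ are affine in $s$. Transversality gives $J_y(0) \ne 0$. The area formula yields \eqref{eq:decomposition}.
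\end{proof}

\begin{Definition}
Fix $A$ as in \ref{lem:decomposition}. The words ``almost every ray'' refer to $\Haus{n-1}$ on $A$. The \emph{order} of the end $y \pm \ell^\pm(y)\eta(y)$ is the order of vanishing of $J_y$ at $\pm\ell^\pm(y)$.
\end{Definition}

\begin{Remark}\label{rem:distance}
Suppose $u = \delta|\Omega$ with $\Omega \cap K = \varnothing$. In this case we always take $N = \Sigma_2$. Then $\ell>0$ almost everywhere, $\ell^+ \le \tau$, $\eta=\nu$ on the rays, and no lower end is interior. For $x \notin K \cup \Sigma_2$ with $\tau(x)<\infty$ define the \emph{cut point} and the \emph{focal multiplicity}
\[
c(x) = x+\tau(x)\nu(x) \,, \qquad j(x) = \dim\ker\bigl(\id+\tau(x)\Der\nu(x)\bigr) \,.
\]
At almost every $y \in A_i$ the derivative of $\eta_i$ is a restriction of $L = \Der\nu(y)$. Since $L\nu(y)=0$,
\begin{equation}\label{eq:DPsi}
\Der\Psi_i(y,s)(h,\sigma) = (\id+sL)(h+\sigma\nu(y)) \,, \qquad J_y(s) = J_y(0)\det(\id+sL) \,.
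\end{equation}
The map $L$ is diagonalisable. Hence, if the upper end is interior, then it equals $c(y)$ and its order is $j(y)$.
\end{Remark}

\section{Sobolev estimates}\label{sec:sobolev}

In this section we relate the orders of the ends to the integrability of second derivatives, in both directions.

\begin{Lemma}\label{lem:estimate}
Suppose $u$ is a solution in $\Omega = \ball{z}{4r}$, $k \in \{1,\ldots,n\}$, and $\ell>0$ almost everywhere. Assume that almost every ray has at most one interior end and that such an end has order at least $k$. Set $B = \ball{z}{r}$.

Then $u \in W^{2,p}(B)$ for $1 \le p<k+1$, and
\[
\Leb{n}\bigl(B \cap \{x : \ell(x)<t \ \text{ or } \ \|\Der^2u(x)\|>1/t\}\bigr) \le \Gamma t^{k+1}r^{n-k-1} \quad \text{for $t>0$} \,.
\]
\end{Lemma}

\begin{proof}
Let $0<t<r$. Suppose $Q(\sigma) = \sigma^kR(\sigma)$, where $R$ is a polynomial and $Q$ has degree at most $n-1$. Scaling and the equivalence of norms on a finite dimensional space give
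\begin{equation}\label{eq:polynomial}
\int_0^t|Q| \le t^{k+1}\sup_{[0,r]}|R| \le \Gamma (t/r)^{k+1}\int_0^r|Q| \,.
\end{equation}
If $x \in B$ and $0<\ell(x)<t$, then $x$ is within $\phi$-distance $t$ of an end of its ray, and this end lies in $\ball{z}{2r}$. For almost every such ray the other end lies on $\partial\Omega$, so the ray is longer than $r$. Apply \eqref{eq:polynomial} to $J_y$, with $\sigma$ the distance from the interior end, and integrate by means of \eqref{eq:decomposition}. The result is
\begin{equation}\label{eq:volume}
\Leb{n}(B \cap \{\ell<t\}) \le \Gamma (t/r)^{k+1}\Leb{n}(\Omega) \,.
\end{equation}
For $t \ge r$ this is trivial. Hence $1/\ell \in L^p(B)$ for $1<p<k+1$.

By \ref{lem:rays}\ref{r:lip}, the difference quotients of $\grad u$ in $B$ with increment $h$ are bounded by $\Gamma(1/\ell(x)+1/\ell(x+h))$. Passing to weak limits in $L^p$, we find that $\grad u \in W^{1,p}(B)$ and $\|\Der^2u\| \le \Gamma/\ell$ almost everywhere in $B$. The conclusion now follows from \eqref{eq:volume}.
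\end{proof}

A general solution need not have any rays. The next lemma produces them from the flows of mollified vector fields. The flows are weighted so that no pointwise bound on the divergence is required.

\begin{Lemma}\label{lem:flow}
Suppose $u$ is a solution in $\Omega$, $k \in \{1,\ldots,n\}$, $\Div\eta \in L^k_{\mathrm{loc}}(\Omega)$, and $C \subseteq \Omega$ is compact. Then
\[
\lim_{t \downarrow 0}\, t^{-k}\Leb{n}(C \cap \{\ell<t\})=0 \,.
\]
\end{Lemma}

\begin{proof}
Since $-u$ satisfies the same hypotheses, it is enough to treat $\ell^+$. Choose $t_0>0$ so that the closed $t_0$-neighbourhood $C'$ of $C$ with respect to $\phi$ lies in $\Omega$. Put $f = \Div\eta$ and
\[
\omega(m) = \sup\Bigl\{\int_{C'}|f|\,h : 0 \le h \le 1 ,\ \int_{C'}h \le m\Bigr\} \,.
\]
H\"older's inequality and the integrability of $|f|^k$ give
\begin{equation}\label{eq:omega}
\omega(m) \le \|f\|_{L^k(C')}\,m^{1-1/k} \,, \qquad \omega(m) = o(m^{1-1/k}) \quad \text{as $m \downarrow 0$} \,.
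\end{equation}
Fix $0<t<t_0$, and let $E = C \cap \{\ell^+<t\}$ and $m = \Leb{n}(E)$. We shall prove that
\begin{equation}\label{eq:self}
m \le t\,\omega(m) \,.
\end{equation}
The first part of \eqref{eq:omega} then shows that $m \to 0$ as $t \downarrow 0$, and the second that $m = o(t^k)$.

Let $\eta_\varepsilon$ and $f_\varepsilon = \Div\eta_\varepsilon$ be mollifications. Since $\phi(\eta_\varepsilon) \le 1$, the flow $X_s$ of $\eta_\varepsilon$ satisfies $\phi(X_s(x)-x) \le s$ and maps $C$ into $C'$ for $0 \le s \le t$. By Liouville's formula,
\[
\rho_s(x) := \exp\Bigl(-\int_0^s|f_\varepsilon(X_\sigma(x))| \ud\sigma\Bigr) \le \min\{1,\det\Der X_s(x)\} \,.
\]
Therefore $X_s$ carries the measure with density $\rho_s$ on $E$ to a measure on $C'$ with density at most $1$ and mass at most $m$. As $\partial_s\rho_s = -|f_\varepsilon \circ X_s|\,\rho_s$, we get
\begin{equation}\label{eq:loss}
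\int_E(1-\rho_t) = \int_0^t\!\!\int_E|f_\varepsilon \circ X_s|\,\rho_s \ud\Leb{n} \ud s \le t\,\omega(m)+t\,\|f_\varepsilon-f\|_{L^1(C')} \,.
\end{equation}

It remains to show that $\int_E\rho_t \to 0$ as $\varepsilon \downarrow 0$. The function
\[
\beta(x) = t+u(x)-\max\{u(y) : \phi(y-x) \le t\}
\]
is positive on $E$ and does not depend on $\varepsilon$. The functions $g_\varepsilon = 1-\grad u \bullet \eta_\varepsilon$ are nonnegative almost everywhere and tend to $0$ in $L^1(C')$. Since $X_s$ is a diffeomorphism, the chain rule applies to $u(X_s(x))$ for almost all $(x,s)$. Thus, for almost all $x \in E$,
\[
\beta(x) \le t+u(x)-u(X_t(x)) = \int_0^tg_\varepsilon(X_s(x)) \ud s \,.
\]
Using $\rho_t \le \rho_s$ we obtain $\int_E\beta\rho_t \le t\int_{C'}g_\varepsilon \to 0$. Because $0 \le \rho_t \le 1$ and $\beta>0$ on $E$, this implies $\int_E\rho_t \to 0$. Now \eqref{eq:loss} gives \eqref{eq:self}.
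\end{proof}

\begin{Corollary}\label{cor:order}
Suppose $u$ is a solution in $\Omega$, $k \in \{1,\ldots,n\}$, and $\Div\eta \in L^k_{\mathrm{loc}}(\Omega)$. Then $\ell>0$ almost everywhere, and each interior end of almost every ray has order at least $k$.
\end{Corollary}

\begin{proof}
The first assertion is immediate from \ref{lem:flow}. If the second fails, there are a compact set $C \subseteq \Omega$ and a set of rays of positive measure, each with an end of order at most $k-1$ in the interior of $C$. For such a ray, the integral of $|J_y|$ over the part within distance $t$ of that end is at least $\gamma_yt^k$ for small $t$, where $\gamma_y>0$. By \eqref{eq:decomposition} and Fatou's lemma, $\liminf_{t \downarrow 0}t^{-k}\Leb{n}(C \cap \{\ell<t\})>0$. This contradicts \ref{lem:flow}.
\end{proof}

\section{Focal points and the medial axis}\label{sec:focal}

In this section $K$ is a nonempty closed set, and our aim is Theorem~\ref{thm:main}. We begin with a multivalued form of the fact that a ball does not retract onto its boundary.

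\begin{Lemma}\label{lem:topology}
Suppose $N \subseteq \R^n$ is open, $V \subseteq \R^n$ is a linear subspace of dimension $m \ge 1$, and $F$ is an upper semicontinuous map on $N$ whose values are nonempty compact subsets of $V \without \{0\}$. Assume that $\rho>0$, that $g : V \cap \{|w| \le \rho\} \to N$ is continuous, and that
\[
v \bullet w>0 \quad \text{whenever $w \in V$, $|w|=\rho$, and $v \in F(g(w))$} \,.
\]
Then the set of points of $N$ at which $F$ is not a singleton has dimension at least $n-m$.
\end{Lemma}

\begin{proof}
The set $Z = \{z : 0 \in \conv F(z)\}$ is closed in $N$, and $F$ is not a singleton at any of its points. For $z \in N \without Z$ there is $e \in V$ with $e \bullet v>0$ for all $v \in F(z')$ and all $z'$ near $z$. A partition of unity gives a continuous map $f : N \without Z \to V \without \{0\}$ with $f(z) \bullet v>0$ for $v \in F(z)$.

Let $M = V \cap \{|w|=\rho\}$. Then $g$ maps $M$ into $N \without Z$. For $w \in M$, both $w$ and $f(g(w))$ have positive inner product with the members of $F(g(w))$, so the segment between them avoids $0$. Hence $f \circ g|M$ is homotopic in $V \without \{0\}$ to the inclusion. It follows that $g|M$ defines a nonzero class in the reduced homology group $\widetilde H_{m-1}(N \without Z;\mathbf{Z})$. This class vanishes in $N$, because $g$ is defined on the ball. Consequently $H_m(N,N \without Z;\mathbf{Z}) \ne 0$.

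By Alexander duality \cite[6.9.10]{Spanier}, this group is isomorphic to the compactly supported \v{C}ech cohomology group $\check H^{n-m}_c(Z;\mathbf{Z})$. Such groups vanish in degrees above $\dim Z$, so $\dim Z \ge n-m$.
\end{proof}

\begin{Lemma}\label{lem:propagation}
If $x \in \Sigma$ and $W$ is a neighbourhood of $x$, then $\dim(\Sigma \cap W) \ge n-d(x)$.
\end{Lemma}

\begin{proof}
Let $V$ be the linear space parallel to $\aff P(x)$, let $\pi$ be the orthogonal projection onto $V$, and choose $q_0$ in the relative interior of $\conv P(x)$. Strict convexity of $\phi^\ast$ gives $q_0 \notin P(x)$. Define $F(z) = \{\pi(q_0-q) : q \in P(z)\}$. Then $0 \notin F(x)$, hence $0 \notin F(z)$ for $z$ in an open neighbourhood $N \subseteq W \without K$ of $x$. Outside $\Sigma$ the map $F$ is single valued.

Let $w \in V$ be small, $q \in P(x+w)$, and $q' \in P(x)$. By \eqref{eq:taylor},
\[
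\delta(x) \le \delta(x+w)-q \bullet w+O(|w|^2) \,, \qquad \delta(x+w) \le \delta(x)+q' \bullet w+O(|w|^2) \,.
\]
We can choose $q'$ so that $q' \bullet w \le q_0 \bullet w-\gamma|w|$, with $\gamma>0$ independent of $w$. Then $(q_0-q) \bullet w \ge \gamma|w|-O(|w|^2)$. Now apply \ref{lem:topology} with $g(w)=x+w$ and small $\rho$.
\end{proof}

The next lemma detects the medial axis near a ray whose cut point does not belong to it.

\begin{Lemma}\label{lem:focal}
Suppose $x \notin K \cup \Sigma_2$, $\tau(x)<\infty$, $c(x) \notin \Sigma$, and $W$ is an open set containing the closed segment from $x$ to $c(x)$. Then $j(x) \ge 1$ and $\dim(\Sigma \cap W) \ge n-j(x)$.
\end{Lemma}

\begin{proof}
Assume $x=0$ and set
\[
b = \tau(0) \,, \quad e = \nu(0) \,, \quad L = \Der\nu(0) \,, \quad T = \ker\Der\delta(0) \,, \quad V = \ker(\id+bL) \,.
\]
By \ref{lem:facts}\ref{f:second} we have $T = V \oplus V'$, where $V'$ is spanned by eigenvectors of $L$ with eigenvalues greater than $-1/b$. Hence there are $b'>b$ and $\gamma>0$ such that
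\begin{equation}\label{eq:invertible}
|(\id+sL)y| \ge \gamma|y| \quad \text{for $y \in V'$ and $0 \le s \le b'$} \,.
\end{equation}
Let $\pi$ and $\pi'$ be the projections onto $V$ and $V'$ given by the decomposition $\R^n = V \oplus V' \oplus \R e$.

We first project back onto $T$ along shortest segments. Since $c(0) \notin \Sigma$, each point of $I = \{se : b/2 \le s \le b\}$ has $-\delta(0)e$ as its only nearest point. By upper semicontinuity of $\xi$, there is an open neighbourhood $N \subseteq W \without K$ of $I$ such that every segment from $z \in N$ to a point of $\xi(z)$ crosses $T$ at exactly one interior point. Let $Y(z)$ be the set of these crossing points. The map $Y$ is upper semicontinuous, has nonempty compact values, is single valued outside $\Sigma$, and equals $\{0\}$ on $I$.

If $y \in Y(z)$, then $z = y+s\nu(y)$ with $s = \delta(z)-\delta(y)>0$. By shrinking $N$ we can make $y$ uniformly small and ensure that $s \le b'$. Differentiability of $\nu$ at $0$ gives
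\begin{equation}\label{eq:expansion}
z = se+(\id+sL)y+o(|y|) \,.
\end{equation}
We fix $N$ so small that the $\pi'$-component of the error term is at most $\gamma|y|/2$.

Define $F(z) = \{\pi y : y \in Y(z)\}$. We claim that
\begin{equation}\label{eq:zeros}
\text{if $z \in N \cap (V \oplus \R e)$ and $0 \in F(z)$, then $z = se$ for some $s \le b$} \,.
\end{equation}
Indeed, let $y \in Y(z)$ satisfy $\pi y=0$, so that $y \in V'$. Applying $\pi'$ to \eqref{eq:expansion} and using \eqref{eq:invertible}, we obtain $y=0$. Thus $z = se$ and $\delta(z) = \delta(0)+s$, which forces $s \le \tau(0)=b$.

If $V=\{0\}$, then $F=\{0\}$ everywhere, and the point $(b+\rho)e$ violates \eqref{eq:zeros} for small $\rho>0$. Hence $j(x) \ge 1$. For small $\rho>0$ consider the side and the top of a cylinder around the ray,
\[
D = \{w+se : w \in V ,\ |w|=\rho ,\ b/2 \le s \le b+\rho\} \cup \{w+(b+\rho)e : w \in V ,\ |w| \le \rho\} \,.
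\]
By \eqref{eq:zeros}, $D$ lies in the open set $N' = N \cap \{z : 0 \notin F(z)\}$. There is a homeomorphism $g$ of $V \cap \{|w| \le \rho\}$ onto $D$ with $g(w) = w+be/2$ for $|w|=\rho$.

Let $w \in V$ and $y \in Y(w+be/2)$. As $w \to 0$ we have $y \to 0$ and $s \to b/2$, so the $T$-component of \eqref{eq:expansion} reads $w = (\id+bL/2)y+o(|y|)$. The map $\id+bL/2$ is invertible and equals $\id/2$ on $V$. Therefore $y = 2w+o(|w|)$, and $\pi y \bullet w>0$ if $|w|=\rho$ is small. We conclude by applying \ref{lem:topology} on $N'$.
\end{proof}

For rays that do end in $\Sigma$ we argue by slicing.

\begin{Lemma}\label{lem:slicing}
In the situation of \ref{rem:distance}, suppose $k \in \{1,\ldots,n\}$ and $\Haus{n-k}(\Sigma \cap \Omega)=0$. Then $j(y) \ge k$ for $\Haus{n-1}$ almost all $y \in A$ with $\tau(y)<\infty$ and $c(y) \in \Sigma \cap \Omega$.
\end{Lemma}

\begin{proof}
Otherwise there is a set $A' \subseteq A_i$ of positive measure on which $c(y) \in \Sigma \cap \Omega$ and $j(y) \le k-1$. A Lipschitz map agrees, together with its derivative, with a $\cnt{1}$ map outside a set of arbitrarily small measure \cite[3.1.16]{Federer}. After shrinking $A'$ we may thus assume that $\Psi_i$ is of class $\cnt{1}$ and that \eqref{eq:DPsi} holds on $A'$.

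Choose $y_0 \in A'$ such that every neighbourhood of $\zeta_0 = (y_0,\tau(y_0))$ contains $(y,\tau(y))$ for a set of $y \in A'$ of positive measure. Almost every $y_0$ will do. The map $\Der\Psi_i(\zeta_0)$ has rank at least $n-k+1$ and does not annihilate $(0,1)$. Hence it is injective on $E \times \R$ for some $(n-k)$-dimensional linear space $E$ parallel to $H_i$. By continuity of $\Der\Psi_i$, there are $\gamma>0$ and a convex neighbourhood $O$ of $\zeta_0$ with
\[
|\Psi_i(\zeta)-\Psi_i(\zeta')| \ge \gamma|\zeta-\zeta'| \quad \text{whenever $\zeta,\zeta' \in O$ and $\zeta-\zeta' \in E \times \R$} \,.
\]
By Fubini's theorem, some translate of $E$ meets $A' \cap \{y : (y,\tau(y)) \in O\}$ in a set of positive $\Haus{n-k}$ measure. On this set $|c(y)-c(y')| \ge \gamma|y-y'|$. Therefore $\Haus{n-k}(\Sigma \cap \Omega)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
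\emph{\ref{m:top} is equivalent to \ref{m:haus}, and \ref{m:sphere} implies both.} Each of \ref{m:top} and \ref{m:sphere} gives $d \ge k+1$ on $\Sigma \cap U$; for \ref{m:top} this is Lemma~\ref{lem:propagation}. By \ref{lem:facts}\ref{f:rect},
\begin{equation}\label{eq:rectifiable}
\text{$\Sigma \cap U$ is countably $(n-k-1)$-rectifiable, and empty if $k=n$} \,.
\end{equation}
This implies \ref{m:haus}, and \ref{m:haus} implies \ref{m:top} by Szpilrajn's theorem.

\emph{\ref{m:top} implies \ref{m:est}.} Let $\Omega = \ball{z}{4r} \subseteq U$ and recall \ref{rem:distance}. Consider $y \in A \without \Sigma_2$ whose ray has an interior end $c(y)$. If $c(y) \notin \Sigma$, then \ref{lem:focal} with $W=\Omega$ gives $j(y) \ge k+1$. For almost all $y$ with $c(y) \in \Sigma$, \ref{m:haus} and \ref{lem:slicing} give $j(y) \ge k$. So Lemma~\ref{lem:estimate} applies, and it yields \ref{m:est} because $\ell \le \tau$.

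\emph{\ref{m:sob} is equivalent to \ref{m:est}.} If \ref{m:sob} holds, then $\eta \in \Wloc{1,k}(U,\R^n)$, and \ref{m:est} follows from \ref{cor:order}, \ref{rem:distance}, and \ref{lem:estimate}. The converse is trivial.

\emph{\ref{m:est} implies \ref{m:sphere}.} Fix $k<p<k+1$. Integrating the estimate in \ref{m:est}, we find $C<\infty$ such that $h=\delta$ satisfies
\begin{equation}\label{eq:morrey}
\int_{\ball{z}{r}}\|\Der^2h\|^p \ud\Leb{n} \le Cr^{n-p}
\end{equation}
whenever $\ball{z}{4r} \subseteq U$. For a nonempty compact set $Q \subseteq S^\ast$ put $h_Q(z) = \min\{q \bullet z : q \in Q\}$. Call $Q$ \emph{admissible} if $h_Q \in \Wloc{2,p}(\R^n)$ and $h_Q$ satisfies \eqref{eq:morrey} on all balls.

The bound \eqref{eq:morrey} is preserved by the rescalings $h \mapsto (h(x+r\,\cdot)-h(x))/r$ and by locally uniform limits. Let $x \in \Sigma \cap U$. By \ref{lem:facts}\ref{f:first}, the rescalings of $\delta$ at $x$ converge to $h_{P(x)}$, so $P(x)$ is admissible. In the same way, by rescaling $h_Q$ at $z$, we see that if $Q$ is admissible then so is $Q \cap \{q : q \bullet z = h_Q(z)\}$.

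Among the admissible subsets of $P(x)$ with more than one point, choose $Q$ for which $m = \dim\aff Q$ is least. Then every proper exposed face of $\conv Q$ is a single point of $Q$. So the relative boundary of $\conv Q$ is contained in $Q$. By strict convexity $\aff Q$ meets $\{\phi^\ast<1\}$. Thus $\conv Q$ and $\aff Q \cap \{\phi^\ast \le 1\}$ are $m$-dimensional convex bodies, and the boundary of the first lies in the boundary of the second. Hence they coincide, and $Q = S^\ast \cap \aff Q$.

Up to a linear function, $h_Q$ is a nonlinear, positively $1$-homogeneous function of $m$ variables. Its weak Hessian is therefore nonzero and homogeneous of degree $-1$ in these variables. It can be locally $p$-integrable only if $p<m$. Consequently $m \ge k+1$, and any $(k+1)$-dimensional affine subspace of $\aff Q$ that meets $\{\phi^\ast<1\}$ serves as $E$.
\end{proof}

\begin{Remark}\label{rem:closure}
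Let $\phi$ be Euclidean and $1 \le k \le n-2$. Take disjoint open balls $B_i \subseteq \R^{k+1}$ whose centres $c_i$ accumulate at every point of a Cantor set of positive measure, and let $K = (\R^{k+1} \without \bigcup_iB_i) \times \{0\} \subseteq \R^n$. Then $\Sigma = \bigcup_i\{c_i\} \times \R^{n-k-1}$. The statements of \ref{thm:main} hold with $U = \R^n \without K$, although $\Leb{n}(\Clos\Sigma)>0$.
\end{Remark}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Put $m = n-\dim\Sigma$. Then $1 \le m \le n$ by \ref{lem:facts}\ref{f:rect}. If $\xi \in \Wloc{1,p}$, then $\delta \in \Wloc{2,p}(\R^n \without K)$, because $\grad\delta = \grad\phi \circ \nu$. This in turn gives $p<m$, since otherwise \ref{thm:main} with $k=m$ would yield $\dim\Sigma \le n-m-1$.

Conversely, let $p<m$; we may assume $p>1$. Theorem~\ref{thm:main} with $k=m-1$ shows that $\delta \in \Wloc{2,p}(\R^n \without K)$ and
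\[
\int_{\ball{z}{r}}(\delta\,\|\Der^2\delta\|)^p \ud\Leb{n} \le Cr^n \quad \text{for $z \notin K$ and $r = \delta(z)/4$} \,.
\]
A bounded subset of $\R^n \without K$ is covered by such balls, centred in that subset, whose concentric fifths are disjoint. Hence $\delta\,\|\Der\nu\|$ is $p$-integrable on it. The maps $\max\{\delta-\varepsilon,0\}\,\nu$, extended by zero to $K$, are therefore bounded in $\Wloc{1,p}(\R^n,\R^n)$. As $\varepsilon \downarrow 0$ they converge to $x-\xi(x)$, so $\xi \in \Wloc{1,p}(\R^n,\R^n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HJ}]
We show that, locally and up to an affine function, $u$ is a distance function for a suitable norm. Let $\Lambda$ be a local Lipschitz constant of $u$. After adding $\max\{|q|-\Lambda,0\}^4$ to $H$ we may assume that $H$ is coercive. Let $\mu$ be a symmetric mollification of the function $\max$ on $\R^2$, chosen so that $\max \le \mu \le \max+1/4$ and $\mu(a,b) = \max\{a,b\}$ for $|a-b| \ge 1/4$. For large $M$ define
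\[
G(\sigma,q) = \mu\bigl(e^{\sigma+H(q)-M},\,e^{-\sigma+H(-q)-M}\bigr) \quad \text{for $(\sigma,q) \in \R \times \R^{n-1}$} \,.
\]
This function is even, coercive, and $\cnt{2}$ with positive definite Hessian, and $G(0)<1$. Hence $\{G \le 1\}$ is the unit ball of a uniformly convex $\cnt{2}$ norm $\phi^\ast$.

If $|\sigma-M| \le \Lambda$ and $|q| \le \Lambda$, the second argument of $\mu$ is less than $1/4$. So $\phi^\ast(\sigma,q)-1$ has the same sign as $\sigma-M+H(q)$ there. It follows that $w = u+Mt$ is a viscosity solution of $\phi^\ast(\grad w)=1$. In a small ball $\Omega$ it is given by the representation formula $w(x) = \min\{w(y)+\phi(x-y) : y \in \partial\Omega\}$; see~\cite{Lions}. By \ref{rem:local}, on a smaller ball $w$ is, up to a constant, the distance from a closed set outside that ball. The claim follows from \ref{thm:main} and \ref{thm:classical}, because Sobolev regularity and dimension are local.
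\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lsc}]
Passing to a subsequence, assume that $\dim\Sigma^\phi(K_i) = n-k-1$ equals the lower limit for all $i$. If $k=0$ there is nothing to prove. Otherwise \ref{thm:main}\ref{m:est} bounds the distance functions in $W^{2,p}$, $k<p<k+1$, on compact subsets of $\R^n \without K$ for large $i$. Hence $K$ satisfies \ref{thm:main}\ref{m:sob}, and so also \ref{thm:main}\ref{m:top}.
\end{proof}

\section{Sobolev solutions of the Eikonal equation}

A ray of a general solution may have two interior ends. The degree of $J_y$ rules this out when $2k \ge n$.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $\Omega = \ball{z}{4r} \subseteq U$ and $B = \ball{z}{r}$. By \ref{cor:order}, $\ell>0$ almost everywhere and the interior ends of almost every ray have order at least $k$. A nonzero polynomial of degree at most $n-1<2k$ cannot have two zeros of order at least $k$. Thus almost every ray has at most one interior end, and \ref{w:est} follows from \ref{lem:estimate}.

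In particular, almost every point of $B$ lies on a ray that reaches $\partial\Omega$. The two relatively closed sets $F^\pm = B \cap \{\ell^\pm \ge 2r\}$ therefore cover $B$. Suppose $u$ is not differentiable at $z$. Then $z \notin F^+ \cap F^-$ by \ref{lem:rays}. Replacing $u$ by $-u$ if necessary, we may assume $z \notin F^+$. The open neighbourhood $W = B \without F^+$ of $z$ lies in $F^-$. By \ref{rem:local}, $u-\dK$ is constant on $W$ for a closed set $K$ disjoint from $W$. Theorem~\ref{thm:main}\ref{m:sob} holds on $W$, and \eqref{eq:rectifiable} completes the proof of \ref{w:struct}.
\end{proof}

The final example is the distance from the residual set of a ball packing. In $\R^3$, replacing a wall by an array of circles is familiar from the focal conic textures of smectic liquid crystals~\cite{Bidaux} and from an example of De Lellis~\cite{DeLellis}. We use the same idea in codimension $k$, with a deliberately inefficient packing.

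\begin{proof}[Proof of Theorem~\ref{thm:example}]
Set $m = n-k$, so that $m>k$. We first pack the unit cube of $\R^m$. Remove its inscribed open ball, and cover the rest, up to a null set, by the maximal dyadic cubes that miss this ball. There are $O(2^{h(m-1)})$ such cubes of side $2^{-h}$, and their total volume is less than $1$. Hence their sides $s_i$ satisfy $\sum_is_i^\alpha<1$ for some $\alpha<m$. Repeat the construction in each of these cubes, and continue inductively. We obtain disjoint open balls that fill the cube up to a null set and whose radii have summable $\alpha$-th powers. Scaled to a cube of side $s \le 1$, this packing satisfies $\sum r^m\log(2/r) \le Cs^m\log(2/s)$.

For each integer $h \ge 1$ divide the slab $[2^{-h},2^{1-h}] \times [0,1]^{m-1}$ into cubes of side $2^{-h^2}$, and pack each of them in this way. The radii $r_i$ of all the resulting balls satisfy
\begin{equation}\label{eq:radii}
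\sum_ir_i^m\log(2/r_i) \le C\sum_h2^{-h}h^2<\infty \,, \qquad
\sum_ir_i^{m-\varepsilon} \ge c\sum_h2^{\varepsilon h^2-h} = \infty \quad \text{for $\varepsilon>0$} \,.
\end{equation}
Extend the packing $\mathbf{Z}^m$-periodically and denote its balls by $B_i$, with centres $c_i$ and radii $r_i$. Let $u$ be the Euclidean distance from $K = (\R^m \without \bigcup_iB_i) \times \{0\} \subseteq \R^m \times \R^k$. Then $|\grad u|=1$ almost everywhere. The medial axis $\bigcup_i\{c_i\} \times \R^k$ is $\Haus{n-k}$ null because $k<n-k$. So $u \in \Wloc{2,k}(\R^n \without K)$ by \ref{thm:main}.

The cylinders $B_i \times \R^k$ cover almost all of $\R^n$. On such a cylinder $u(x,y) = (\rho^2+|y|^2)^{1/2}$, where $\rho = r_i-|x-c_i|$. For $x \ne c_i$ the eigenvalues of $\Der^2u$ are $0$, $1/u$, and $-\rho/(u|x-c_i|)$, whence
\[
\frac1u \le \|\Der^2u\| \le \frac{r_i}{u\,|x-c_i|} \,.
\]
Since $\int_{|y|<1}u^{-k} \ud y \le C\log(2/\rho)$ and $k<m$, we get
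\[
\int_{B_i \times \{|y|<1\}}\|\Der^2u\|^k \le Cr_i^m\log(2/r_i) \,, \qquad
\int_{B_i \times \{|y|<r_i\}}\|\Der^2u\|^p \ge c\,r_i^{m-(p-k)} \,.
\]
By \eqref{eq:radii}, $\|\Der^2u\|^k$ is integrable on bounded sets, while $\|\Der^2u\|^p$ is not integrable on $[0,1]^m \times \{|y|<1\}$ for any $p>k$.

It remains to check that $\grad u$ is weakly differentiable across $\{y=0\}$. Almost every line parallel to a coordinate axis either misses $\{y=0\}$ or, when $k=1$, crosses it at a point of some $(B_i \without \{c_i\}) \times \{0\}$. Near such a point $u$ is smooth. Hence $\grad u$ is locally absolutely continuous on almost all these lines, and $u \in \Wloc{2,k}(\R^n)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AC} P.~Albano, P.~Cannarsa, \emph{Structural properties of singularities of semiconcave functions}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 28 (1999), 719--740.

\bibitem{AAC} G.~Alberti, L.~Ambrosio, P.~Cannarsa, \emph{On the singularities of convex functions}, Manuscripta Math. 76 (1992), 421--435.

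\bibitem{Banchoff} T.~F.~Banchoff, \emph{The spherical two-piece property and tight surfaces in spheres}, J. Differential Geom. 4 (1970), 193--205.

\bibitem{BDR} S.~Bianchini, C.~De Lellis, R.~Robyr, \emph{SBV regularity for Hamilton--Jacobi equations in $\R^n$}, Arch. Ration. Mech. Anal. 200 (2011), 1003--1021.

\bibitem{Bidaux} R.~Bidaux, N.~Boccara, G.~Sarma, L.~de S\`eze, P.~G.~de Gennes, O.~Parodi, \emph{Statistical properties of focal conic textures in smectic liquid crystals}, J. Physique 34 (1973), 661--672.

\bibitem{CC} L.~A.~Caffarelli, M.~G.~Crandall, \emph{Distance functions and almost global solutions of eikonal equations}, Comm. Partial Differential Equations 35 (2010), 391--414.

\bibitem{CFM} L.~A.~Caffarelli, M.~Feldman, R.~J.~McCann, \emph{Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs}, J. Amer. Math. Soc. 15 (2002), 1--26.

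\bibitem{DeLellis} C.~De Lellis, \emph{An example in the gradient theory of phase transitions}, ESAIM Control Optim. Calc. Var. 7 (2002), 285--289.

\bibitem{DI} C.~De Lellis, R.~Ignat, \emph{A regularizing property of the 2D-eikonal equation}, Comm. Partial Differential Equations 40 (2015), 1543--1557.

\bibitem{Federer} H.~Federer, \emph{Geometric measure theory}, Springer, 1969.

\bibitem{HLW} D.~Hug, G.~Last, W.~Weil, \emph{A local Steiner-type formula for general closed sets and applications}, Math. Z. 246 (2004), 237--272.

\bibitem{HS} D.~Hug, M.~Santilli, \emph{Curvature measures and soap bubbles beyond convexity}, Adv. Math. 411 (2022), 108802.

\bibitem{HW} W.~Hurewicz, H.~Wallman, \emph{Dimension theory}, Princeton University Press, 1941.

\bibitem{Ignat} R.~Ignat, \emph{Two-dimensional unit-length vector fields of vanishing divergence}, J. Funct. Anal. 262 (2012), 3465--3494.

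\bibitem{IT} J.~Itoh, M.~Tanaka, \emph{The dimension of a cut locus on a smooth Riemannian manifold}, Tohoku Math. J. 50 (1998), 571--575.

\bibitem{JOP} P.-E.~Jabin, F.~Otto, B.~Perthame, \emph{Line-energy Ginzburg--Landau models: zero-energy states}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 1 (2002), 187--202.

\bibitem{KS} S.~Kolasi\'nski, M.~Santilli, \emph{Regularity of the distance function from arbitrary closed sets}, Math. Ann., doi:10.1007/s00208-022-02407-7; arXiv:2106.15955.

\bibitem{Lions} P.-L.~Lions, \emph{Generalized solutions of Hamilton--Jacobi equations}, Pitman, 1982.

\bibitem{MMU} C.~Mantegazza, G.~Mascellani, G.~Uraltsev, \emph{On the distributional Hessian of the distance function}, Pacific J. Math. 270 (2014), 151--166.

\bibitem{Santilli} M.~Santilli, \emph{Distance functions with dense singular sets}, Comm. Partial Differential Equations 46 (2021), 1319--1325.

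\bibitem{Spanier} E.~H.~Spanier, \emph{Algebraic topology}, McGraw-Hill, 1966.

\bibitem{Zajicek} L.~Zaj\'{\i}\v{c}ek, \emph{On the differentiation of convex functions in finite and infinite dimensional spaces}, Czechoslovak Math. J. 29 (1979), 340--348.

\end{thebibliography}

\end{document}
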